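# A direct proof of the distortion laws for sparse approximation with a random overcomplete basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of a Gaussian vector of dimension $M$ by $rM$ columns of a Gaussian matrix with $M/\alpha$ columns. Nakanishi-Ohno, Obuchi, Okada and Kabashima used the replica method to find three laws for the limit $\alpha\to0$. The distortion of exhaustive search vanishes like $\alpha^{2r/(1-r)}$, that of $\ell_1$ regularization tends to a positive constant, and that of $\ell_1$ regularization followed by least squares vanishes like $1/|\ln\alpha|$. We prove the three laws directly and determine their constants. For exhaustive search, we show that the union bound is asymptotically exact. For the two $\ell_1$ distortions, one change of variables gives closed formulas at every $\alpha$. It follows that the basis size needed for a given distortion grows polynomially for the $\ell_0$-based method and exponentially for the $\ell_1$-based one.

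## I. Introduction

Sparse approximation represents a data vector by a few vectors from a given basis. An overcomplete basis offers many choices, so enlarging it should reduce the distortion at a fixed compression rate. How much is gained depends on how the vectors are selected.

Nakanishi-Ohno, Obuchi, Okada and Kabashima [1] studied this question for a Gaussian basis. They compared exhaustive search, the $\ell_0$-based method, with $\ell_1$ regularization followed by least squares (LS). Their main conclusion is that both methods reach arbitrarily small distortion at every compression rate. The required basis size is polynomial in the inverse distortion for the first method and exponential for the second.

The derivation in [1] continues two replica numbers analytically, assumes replica symmetry, and then expands seven coupled equations of state in the $\ell_0$ case and twelve in the $\ell_1$ case. Here we prove the conclusion without replicas or equations of state. The only inputs are textbook facts about Gaussian matrices and sums of independent variables.

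Section II describes the problem and earlier work. Section III states the results and deduces the main theorem, and Section IV concludes. The two calculations are given in full in the appendices.

## II. Problem setting

### A. Random overcomplete basis

Fix $r,\alpha\in(0,1)$, and let $K=\lfloor rM\rfloor$ and $N=\lfloor M/\alpha\rfloor$. The data vector $y\in\mathbb R^M$ has $\mathcal N(0,\sigma_y^2)$ entries, and the basis $A=(a_1,\dots,a_N)\in\mathbb R^{M\times N}$ has $\mathcal N(0,1/M)$ entries. All entries are independent. The distortion of $x\in\mathbb R^N$ is $|y-Ax|^2/2M$, where $|\cdot|$ is the Euclidean norm.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $M\to\infty$ with $r$ and $\alpha$ fixed. We write $\varphi$ for the standard normal density and $\mathbf 1$ for the all-ones vector.

### B. Methods

#### 1. $\ell_0$-based method

Exhaustive search attains
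$$\epsilon_0=\min_{\|x\|_0\le K}\frac{|y-Ax|^2}{2M},$$
where $\|x\|_0$ is the number of nonzero entries of $x$.

#### 2. $\ell_1$-based method

Let $\hat\xi$ minimize the LASSO objective $\frac12|y-A\xi|^2+\lambda\|\xi\|_1$ [2], with $\lambda>0$ tuned so that $\|\hat\xi\|_0=K$. The distortions before and after LS are
$$\epsilon_1=\frac{|y-A\hat\xi|^2}{2M},\qquad \epsilon_1^{\rm LS}=\min_{\operatorname{supp}x\subset\operatorname{supp}\hat\xi}\frac{|y-Ax|^2}{2M}.$$
Many values of $\lambda$ may give support size $K$. Our statements hold simultaneously for all of them.

### C. Related work

The replica analysis of [1] was extended in [3], where replica symmetry breaking is also examined. We know of no earlier rigorous proof of the laws for $\epsilon_0$ and $\epsilon_1^{\rm LS}$.

In the $\ell_0$ case, the closest rigorous work is that of Mulayoff and Michaeli [4]; see also [5]. Our lower bound is their union bound, which is valid for every basis. For integer $1/r$ they attain its exponent, with a different constant, using a block-diagonal basis. Gaussian bases are treated by second moment methods in [6, 7], but with prescribed nonzero coefficients and $K=o(M)$.

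Our upper bound uses planting [8], the combination of a moment bound with concentration [9], and randomized rounding [10]. Recentering before a second moment calculation is familiar from Bolthausen [11] and Ding and Sun [12], who find the center by iteration. Here one orthogonal projection suffices.

In the $\ell_1$ case, the limit of $\epsilon_1$ at fixed $\lambda$ belongs to the known asymptotic theory of the LASSO, developed through message passing [13] and Gordon's inequality [14]. We use neither. Our change of variables is an elementary instance of the Kac–Rice method, which is applied to smooth empirical risks in [15, 16]. For a fixed matrix, Zhou [17] also obtained a density from the LASSO optimality conditions. In the present model the Jacobian is a Wishart determinant, which lets us treat $\epsilon_1$ and $\epsilon_1^{\rm LS}$ together.

## III. Analysis of the distortions

### A. The limit $M\to\infty$

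Rescaling $A$ only rescales $\lambda$, and all distortions are proportional to $\sigma_y^2$. In the proofs we therefore take $y$ and $A$ to be standard Gaussian. Besides the Chebyshev and Chernoff bounds, we use three facts.

**(F1)** The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [18].

**(F2)** A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$ [19].

**(F3)** Let $W=H^{\rm T}H$, where $H$ has $\nu\ge k$ independent $\mathcal N(0,\Sigma)$ rows in $\mathbb R^k$. Its Wishart law $\mathcal W(\nu,\Sigma)$ has density proportional to $(\det W)^{(\nu-k-1)/2}e^{-\operatorname{tr}\Sigma^{-1}W/2}$. The ratio $\det W/\det\Sigma$ is distributed as a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-k+1}$. For fixed $c\ne0$, the ratio $c^{\rm T}\Sigma^{-1}c/c^{\rm T}W^{-1}c$ has law $\chi^2_{\nu-k+1}$ [20].

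#### 1. $\ell_0$-based method

Define the relative distortion and a reference value by
$$\delta=\frac{2M\epsilon_0}{|y|^2},\qquad \delta_*=(1-r)\left(\frac{r^3\alpha^2}{e^2}\right)^{r/(1-r)}.$$

**Proposition 1.** *Let $\eta\in(0,1)$. For every $\alpha$, w.h.p. $\delta\ge(1-\eta)\delta_*$. For every sufficiently small $\alpha$, w.h.p. $\delta\le(1+\eta)\delta_*$.*

For the lower bound, the squared distance from $y/|y|$ to the span of $K$ given columns has law $\mathrm{Beta}(\frac{M-K}2,\frac K2)$. By Stirling's formula, its density at $t$ is at most
$$t^{(M-K)/2-1}\,[r^r(1-r)^{1-r}]^{-M/2}e^{o(M)}.$$
There are at most $(eN/K)^K$ sets of columns. Hence $\mathbb P(\delta\le t)\le(t/\delta_*)^{(1-r)M/2}e^{o(M)}$, which proves the first assertion.

The upper bound is proved in Appendix A. We draw a sparse vector at random and correct it slightly, so that $A$ maps its mean exactly onto the line through $y$. The fluctuations of two independent draws then have a centered overlap, and one Chernoff bound controls all pairs that are not almost parallel. The remaining pairs contribute a Gaussian integral, whose threshold is again $\delta_*$.

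#### 2. $\ell_1$-based method

Put $\Psi(t)=2\int_t^\infty\varphi$, and define $t_*>0$ by $\Psi(t_*)=r\alpha$. Let $u_*$ have density proportional to $\varphi(t_*+u)$ on $u>0$, and set $q=r\,\mathbb Eu_*^2$. Integration by parts gives $\mathbb E[u_*(t_*+u_*)]=1$, so
$$r\,t_*\,\mathbb Eu_*=r-q,\qquad 0<q<r.\tag{1}$$

**Proposition 2.** *For every $r,\alpha\in(0,1)$, as $M\to\infty$,*
$$\epsilon_1\to\frac{\sigma_y^2}2\,\frac{(1-r)^2}{1-q},\qquad \epsilon_1^{\rm LS}\to\frac{\sigma_y^2}2\,\frac{(1-r)^3}{(1-q)(1-r+rt_*^2)+(r-q)^2}\tag{2}$$
*in probability, uniformly over all $\lambda$ with $\|\hat\xi\|_0=K$.*

These limits are the values $\hat\chi_p/2$ and $\hat\chi_q/2$ that the twelve equations of state of [1] define implicitly, with $\theta=t_*/\sqrt2$ in their notation.

The proof is in Appendix B. Once the support and signs are fixed, the optimality conditions are linear, so the density of their solution is explicit. After a rescaling, this density is bounded by that of independent scalar variables, up to a polynomial factor. The law of large numbers, with exponential error bounds, then gives (2).

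### B. The limit of large overcompleteness, $\alpha\to0$

Write $\epsilon\sim c(\alpha)$ if, for every $\eta>0$ and all sufficiently small $\alpha$, w.h.p. $|\epsilon/c(\alpha)-1|\le\eta$.

**Theorem.** *For every fixed $r\in(0,1)$,*
$$\epsilon_0\sim\frac{(1-r)\sigma_y^2}2\left(\frac{r^3}{e^2}\right)^{\frac r{1-r}}\alpha^{\frac{2r}{1-r}},\qquad \epsilon_1\sim\frac{(1-r)^2\sigma_y^2}2,\qquad \epsilon_1^{\rm LS}\sim\frac{(1-r)^3\sigma_y^2}{4r\,|\ln\alpha|}.$$

*Proof.* The first law follows from Proposition 1, since $|y|^2/M\to\sigma_y^2$. For the others, $\Psi(t_*)=r\alpha$ gives $t_*^2/|\ln\alpha|\to2$. The density of $u_*$ is proportional to $e^{-t_*u}e^{-u^2/2}$, so $u_*$ is stochastically smaller than an exponential variable of rate $t_*$. Thus $q\le2r/t_*^2\to0$, and (2) gives the result. ∎

These are the three laws of [1], with explicit constants. Inverting them gives the basis size $N_{\rm req}$ needed for a target distortion $\hat\epsilon$. As $\hat\epsilon\to0$,
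$$\frac{N_{\rm req}}M=(1+o(1))\,\frac{r^{3/2}}e\left(\frac{(1-r)\sigma_y^2}{2\hat\epsilon}\right)^{\frac{1-r}{2r}}\qquad(\ell_0),$$
$$\ln\frac{N_{\rm req}}M=(1+o(1))\,\frac{(1-r)^3\sigma_y^2}{4r\hat\epsilon}\qquad(\ell_1+\mathrm{LS}).$$
Without LS, (2) shows that the limiting distortion exceeds $(1-r)^2\sigma_y^2/2$ at every $\alpha$.

## IV. Conclusion

We have proved the polynomial and exponential laws of [1] for every compression rate. Since the lower bound on $\epsilon_0$ holds for every basis chosen independently of the data, the Gaussian basis is asymptotically optimal as $\alpha\to0$, including the constant.

In the $\ell_1$ case the proof also confirms the replica predictions at each fixed $\alpha$. In the $\ell_0$ case, [1] additionally proposes an entropy curve at fixed $\alpha$, conditional on replica symmetry. We neither use nor establish that formula.

## Appendix A: Calculations for the $\ell_0$-based method

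We prove the upper bound in Proposition 1. Throughout, $\alpha$ is small and $M$ is large depending on $\alpha$. The symbol $o_\alpha(1)$ denotes a quantity that vanishes when first $M\to\infty$ and then $\alpha\to0$. We write $a\lesssim a'$ for $a\le e^{o_\alpha(1)M}a'$. Set
$$L=\ln(1/\alpha),\qquad b=L^{1/4},\qquad \gamma=\sqrt{(1-r)/r},\qquad s=(1+\eta)\delta_*.$$

By rotation invariance we may take $y=e_1$. Let $g$ be the first row of $A$, and let $B$ consist of the other rows. Rescaling $x$ so that $g\cdot x=1$ shows that
$$\delta\le\frac{|Bx|^2}{(g\cdot x)^2}\qquad\text{whenever }\|x\|_0\le K,\ g\cdot x\ne0.\tag{A1}$$

### 1. A random sparse vector with mean in $\ker B$

Define
$$\psi(x,t)=c\,\varphi(x)\,e^{\gamma xt-\gamma^2x^2/2}\quad\text{for }1/b\le|x|\le b,\ |t|\le b,$$
and $\psi=0$ elsewhere. The constant $c=1+o_\alpha(1)$ makes $\psi(x,t)\varphi(t)$ a probability density. This density is a truncation of $\varphi(x)\varphi(t-\gamma x)$. Under it, the means of $x^2$, $xt$ and $\ln\psi$ are therefore $1$, $\gamma$ and $\frac12(\gamma^2-\ln2\pi e)$, up to $o_\alpha(1)$.

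Let $p=(1-\alpha^{1/4})K/N$. Given $g$, draw independent variables $X_1,\dots,X_N$, where $X_i$ has density $p\,\psi(\cdot,g_i)$ away from zero and its remaining mass at zero. The probability $p_i$ that $X_i\ne0$ has mean $p$, and $p_i\le2pe^{b^2/2}=\alpha^{1-o_\alpha(1)}$.

Put $f=\mathbb E[X\mid g]$. Let $h$ be the orthogonal projection of $f$ onto the row space $\mathcal R$ of $B$, and let $m=f-h$, so that $Bm=0$. The space $\mathcal R$ is uniformly distributed, has dimension $M-1$, and is independent of $g$. Hence, w.h.p., $f$ and $h$ are linearly independent, $|h|^2\le2\alpha|f|^2$, and $|g|^2\le2N$. Since $|f_i|\le bp_i$, this gives
$$|h|^2\le\alpha^{2-o_\alpha(1)}M,\qquad \|h\|_1+|g\cdot h|\le\alpha^{1/2-o_\alpha(1)}M.\tag{A2}$$

Subtracting $h$ from $X$ would destroy sparsity. Instead, round each $h_i$ independently to an adjacent integer $\kappa_i$ with mean $h_i$. Both $\mathbb P(\kappa_i\ne0)$ and $\operatorname{Var}\kappa_i$ are at most $|h_i|$. Define
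$$x=X-\kappa,\qquad v=(x-m)/\sqrt K.$$
Given $(g,h)$, the coordinates of $\sqrt Kv$ are independent, centered, and bounded by $3b$. Also $Bx=\sqrt KBv$.

Let $Q$ be the orthogonal projection onto $\operatorname{span}(f,h)$, and put $\varsigma^2=\mathbb E[|v|^2\mid g,h]$. W.h.p. $\varsigma=1+o_\alpha(1)$, and $(X,\kappa)$ is *typical* in the following sense:

1. $\|X\|_0\ge(1-2\alpha^{1/4})K$ and $\|X\|_0+\|\kappa\|_0\le K$.
2. $g\cdot x\ge(\gamma-o_\alpha(1))K$, $\ |Qv|\le M^{-1/4}$, and $\big||v|-\varsigma\big|\le1/L$.
3. The density of $X$ satisfies
$$\prod_{X_i\ne0}p\,\psi(X_i,g_i)\prod_{X_i=0}(1-p_i)\ \lesssim\ D:=\left[\Big(\frac{r\alpha}e\Big)^2\frac{e^{\gamma^2}}{2\pi e}\right]^{K/2}.$$

To see this, note that the pairs $(X_i,g_i)$ are i.i.d. The law of large numbers applies to $\|X\|_0$, $g\cdot X$, $\mathbb E[|X|^2\mid g]$ and the logarithm of the product in condition 3. That logarithm has mean
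$$Np\left[\ln p+\tfrac12(\gamma^2-\ln2\pi e)-1+o_\alpha(1)\right].$$
The other assertions follow from (A2), from $|f|^2=o_\alpha(1)K$, and from Chebyshev's inequality given $(g,h)$. In particular, $\mathbb E[|Qv|^2\mid g,h]\le18b^2/K$.

Thus, w.h.p., $(g,h)$ satisfies the estimates above and typicality has conditional probability at least $1/2$. Fix such a pair $(g,h)$. Let $\mu$ be the law of $(X,\kappa)$, and hence of $v$, conditioned on typicality.

### 2. Reduction to an event of constant probability

The space $\mathcal R\cap h^\perp$ has dimension $n=M-2$ and lies in $\{f,h\}^\perp$. Its conditional law is invariant under rotations fixing $f$ and $h$, so it is uniform there. We may therefore realize it as the row space of $G(I-Q)$, where $G$ is an $n\times N$ standard Gaussian matrix independent of $(g,h)$.

Let $\sigma_{\min}$ be the least nonzero singular value of $G(I-Q)$. By (F1), w.h.p. every $v$ with $|Qv|\le M^{-1/4}$ satisfies
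$$|Bv|\le\|B\|\left(|Qv|+\frac{|G(I-Q)v|}{\sigma_{\min}}\right)\le(1+o_\alpha(1))|Gv|+O(M^{1/4}),$$
where the last constant may depend on $\alpha$.

Let $\mathcal V$ be the set of all $v$ with $|v|\le3$ for which $x=m+\sqrt Kv$ has at most $K$ nonzero entries and the first two inequalities of condition 2 hold. Put $F=\inf_{v\in\mathcal V}|Gv|$. By (A1) and $\gamma^2r=1-r$, w.h.p.
$$\sqrt\delta\le(1+o_\alpha(1))\frac F{\sqrt{(1-r)M}}+O(M^{-1/4}).\tag{A3}$$

It suffices to bound below, by a positive constant, the probability of
$$\Omega=\{F^2\le(1+\eta)(1-r)sM\}.$$
Indeed, $F$ is a 3-Lipschitz function of $G$. By (F2), such a bound implies $F\le\sqrt{(1+\eta)(1-r)sM}+M^{1/4}$ w.h.p. Then (A3) gives $\delta\le(1+\eta)^3\delta_*$ w.h.p., and $\eta$ is arbitrary.

### 3. Planting

Define
$$W(v)=\left(1+\frac{|v|^2}s\right)^{n/2}e^{-|Gv|^2/2s},\qquad Z=\int W\,d\mu.$$
Since $\mathbb EW(v)=1$, the measure $\mathbb P^*=W(v)\,\mu(dv)\,\mathbb P(dG)$ is a probability measure. Its $G$-marginal has density $Z$ with respect to $\mathbb P$, so
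$$\mathbb P(\Omega)\ge\tfrac1{37}\,\mathbb P^*(\Omega,\ Z\le37).\tag{A4}$$
Under $\mathbb P^*$ and given $(X,\kappa)$, the vector $w=Gv$ has law $\mathcal N(0,s'I_n)$, where $s'=s|v|^2/(s+|v|^2)=(1+o_\alpha(1))s$. The restriction of $G$ to $v^\perp$ is standard Gaussian and independent of $w$.

**The event $\Omega$.** Let $U_0$ consist of the vectors supported on $\operatorname{supp}X$ and orthogonal to $v,g,f,h$. Its dimension is $(1-o_\alpha(1))K$. Choose $d\in U_0$ to minimize $|w+Gd|$. Then $|w+Gd|^2/s'$ has law $\chi^2_{n-\dim U_0}$. Moreover $|Gd|\le|w|$, so (F1) gives $|d|=o_\alpha(1)$ w.h.p. Hence $v+d\in\mathcal V$ w.h.p., and $\mathbb P^*(\Omega)\to1$.

To bound $Z$, let $\rho$ be the cosine of the angle between the planted vector $v$ and the integration variable $v'$. Call $v'$ *near* if $\rho^2>1-L^{-2}$ and *far* otherwise. Split $Z=Z_{\rm far}+Z_{\rm near}$ accordingly.

**Far vectors.** For a far pair, Gaussian integration and the convexity of $-\ln(1-t)$ give
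$$\mathbb E[W(v)W(v')]=\left(1-\frac{(v\cdot v')^2}{(s+|v|^2)(s+|v'|^2)}\right)^{-n/2}\le(1-\rho^2)^{-M/2}\le e^{2M\rho^2\ln L}.$$

Take two independent draws, before conditioning on typicality. Then $Kv\cdot v'$ is a sum of independent centered terms bounded by $9b^2$. Their total variance is at most $2\sum_i(b^2p_i)^2+2|h|^2\le\alpha^{1-o_\alpha(1)}K$. Since $b^3=L^{3/4}$, for $|\theta|\le b$ we obtain
$$\ln\mathbb Ee^{\theta Kv\cdot v'}\le\theta^2e^{9b^3}\alpha^{1-o_\alpha(1)}K\le\frac{\theta^2K}{2b}.$$

For typical pairs, $|\rho|\ge t$ implies $|v\cdot v'|\ge t/2$. Conditioning both draws costs a factor of at most 4. The Chernoff bound with $\theta=\pm bt/2$ therefore gives
$$(\mu\otimes\mu)(|\rho|\ge t)\le8e^{-bKt^2/8}\qquad(0\le t\le1).$$
For small $\alpha$ we have $2M\ln L\le bK/16$. Integrating the tail gives $\mathbb E^*Z_{\rm far}\le9$, and so $\mathbb P^*(Z_{\rm far}>36)\le1/4$.

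**Near vectors.** Fix $v$. Group the typical pairs $(X',\kappa')$ into *cells* according to $\kappa'$ and $S=\operatorname{supp}X'$.

Only $e^{o_\alpha(1)M}$ cells contain a near vector. First, $\kappa'$ has at most $2\alpha^{1/4}K$ nonzero entries, each with at most two possible values. Second, two near vectors with the same $\kappa'$ and the same sign of $\rho$ are within distance $O(1/L)$, by condition 2. The nonzero entries of $X'$ have size at least $1/b$, so the two supports differ in $O(b^2K/L^2)=O(KL^{-3/2})$ places. The bound $\sum_{i\le j}\binom Ni\le(eN/j)^j$ shows that both counts are $e^{o_\alpha(1)M}$.

Fix such a cell, and put $k=|S|$. Choose a $(k-1)$-dimensional subspace $U$ of $\mathbb R^S\cap v^\perp$, and let $\Delta$ be the Gram determinant of $G$ restricted to $U$. Let $U^+$ be the projection of $\operatorname{span}(\mathbb R^S,\kappa'+m)$ onto $v^\perp$, so that $\dim U^+\le K+1$. With $\zeta=\frac14(1-r)\ln(1+\eta)$, we have
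$$\operatorname{dist}(w,GU^+)^2\ge(1-r-\zeta)s'M,\qquad \Delta^{-1}\le e^{\zeta M}\frac{(n-k-1)!}{(n-2)!},\tag{A5}$$
except with probability $e^{-c'M}$, where $c'>0$ does not depend on $\alpha$. The first bound is a $\chi^2$ tail estimate. The second is Markov's inequality, using (F3) and $\mathbb E[1/\chi_j^2]=1/(j-2)$. For small $\alpha$, (A5) thus holds w.h.p. in all these cells at once.

For a near vector $v'$ in the cell, $G$ maps $v'+U$ into $\beta w+GU^+$, where $\beta=v\cdot v'/|v|^2$ and $\beta^2=1+o_\alpha(1)$. Consequently,
$$\int_Ue^{-|G(v'+u)|^2/2s}\,du\ \lesssim\ (2\pi s)^{k/2}\,\Delta^{-1/2}\,e^{-(1-r-\zeta)M/2}.$$
The one remaining direction of $\mathbb R^S$ contributes a factor of at most 4, since $|v'|\le2$.

On the cell, the density of $v'$ under $\mu$ is $\lesssim K^{k/2}D$, and the prefactor of $W$ is $\lesssim s^{-M/2}$. Condition 1 and Stirling's formula give
$$s^k\lesssim s^{rM},\qquad K^k\frac{(n-k-1)!}{(n-2)!}\lesssim\left[(re)^r(1-r)^{1-r}\right]^M.$$
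Multiplying these bounds, the contribution of the cell to $Z_{\rm near}$ is
$$\lesssim\left[\frac1s\cdot\Big(\frac{r\alpha}e\Big)^{2r}\frac{e^{1-r}}{(2\pi e)^r}\cdot(2\pi s)^r\cdot(re)^r(1-r)^{1-r}\cdot e^{-(1-r)+2\zeta}\right]^{M/2}=\left[\Big(\frac{\delta_*}s\Big)^{1-r}e^{2\zeta}\right]^{M/2}=e^{-\zeta M}.$$
Summing over cells gives $Z_{\rm near}\le1$ w.h.p. under $\mathbb P^*$.

Together, the three estimates give $\mathbb P^*(\Omega,\ Z\le37)\ge1/2$ for large $M$. By (A4), $\mathbb P(\Omega)\ge1/74$. This proves Proposition 1. ∎

## Appendix B: Calculations for the $\ell_1$-based method

The notation of this appendix is independent of Appendix A.

### 1. A change of variables

Choose $K$ columns of $A$ and a sign for each, and let $B$ be the resulting $M\times K$ matrix. For $\lambda>0$, let $(z,\xi)$ be the unique solution of
$$y=z+B\xi,\qquad B^{\rm T}z=\lambda\mathbf 1.\tag{B1}$$
Put $J=|z|^2/\operatorname{dist}(y,\operatorname{span}B)^2$. If these columns and signs are those of $\hat\xi$, the optimality conditions say that $z$ is the residual, all $\xi_i>0$, and $|a_j\cdot z|\le\lambda$ for every other column. In that case
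$$2\epsilon_1=|z|^2/M,\qquad 2\epsilon_1^{\rm LS}=|z|^2/(MJ).$$

Define $t,\tau,u,R,Y$ by
$$t=\frac\lambda{|z|},\quad \tau=\sqrt{1+|\xi|^2},\quad u=\frac{\sqrt M\,\xi}\tau,\quad R=\frac{\sqrt M\,|z|}\tau,\quad J=1+t^2\,\frac{K+(\mathbf 1\cdot\xi)^2}Y.$$
The quantities of interest are functions of $(t,u,R,Y)$:
$$\tau^{-2}=1-\frac{|u|^2}M,\qquad \frac{|z|^2}M=\frac{\tau^2R^2}{M^2},\qquad J=1+\frac{t^2K+\tau^2(t\,\mathbf 1\cdot u)^2/M}Y.\tag{B2}$$

**Lemma.** *There is an absolute constant $C$ such that, for fixed column indices and signs and every measurable $\Phi\ge0$,*
$$\mathbb E\int_0^\infty\frac{\Phi(t,u,R,Y)}{J\tau^2}\,d\lambda\le C\sqrt M\int_0^\infty dt\int_{|u|^2<M}du\,\prod_{i=1}^K\varphi(t+u_i)\ \mathbb E\,\Phi(t,u,R',Y'),$$
*where $R'$ and $Y'$ are independent, with laws $\mathrm{Gamma}(M-K+1,1)$ and $\chi^2_{M-K+2}$.*

*Proof.* For fixed $B$, the linear map $(z,\xi)\mapsto(y,c)=(z+B\xi,B^{\rm T}z)$ has Jacobian $\det B^{\rm T}B$ in absolute value. For fixed $z$, the entries of $B^{\rm T}z$ are independent $\mathcal N(0,|z|^2)$ variables. Change variables and condition on $B^{\rm T}z$. For almost every $c$, the matrix $B$ and the solution of $y=z+B\xi$, $B^{\rm T}z=c$ then have joint law
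$$\frac{e^{-|z+B\xi|^2/2}}{(2\pi)^{M/2}}\,\det(B^{\rm T}B)\prod_{i=1}^K\frac{\varphi(c_i/|z|)}{|z|}\ \mathbb P(dB\mid B^{\rm T}z=c)\,dz\,d\xi.$$
This identity is preserved by rotations of $\mathbb R^K$, so it holds at $c=\lambda\mathbf 1$ for almost every $\lambda$.

Under the conditioning, $B=t\,(z/|z|)\mathbf 1^{\rm T}+H$, where the columns of $H$ are independent standard Gaussian vectors in $z^\perp$. Thus $W=H^{\rm T}H$ has law $\mathcal W(M-1,I)$, and $B^{\rm T}B=W+t^2\mathbf 1\mathbf 1^{\rm T}$. By (B1), $\operatorname{dist}(y,\operatorname{span}B)^2=|z|^2-\lambda^2\mathbf 1^{\rm T}(B^{\rm T}B)^{-1}\mathbf 1$. The rank-one update formulas and orthogonality give
$$J=1+t^2\,\mathbf 1^{\rm T}W^{-1}\mathbf 1,\qquad \det B^{\rm T}B=J\det W,\qquad |z+B\xi|^2=(|z|+t\,\mathbf 1\cdot\xi)^2+\xi^{\rm T}W\xi.$$

The factor $J$ cancels the one in the statement. By (F3), the weight $\det(W)e^{-\xi^{\rm T}W\xi/2}$ has mean $\tau^{-M-1}(M-1)!/(M-K-1)!$, and it tilts the law of $W$ to $\mathcal W(M+1,(I+\xi\xi^{\rm T})^{-1})$. Under the tilted law,
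$$Y=\frac{\mathbf 1^{\rm T}(I+\xi\xi^{\rm T})\mathbf 1}{\mathbf 1^{\rm T}W^{-1}\mathbf 1}$$
has law $\chi^2_{M-K+2}$, again by (F3). The left side of the lemma therefore equals
$$\frac{(M-1)!}{(M-K-1)!\,(2\pi)^{M/2}}\iiint\frac{\varphi(t)^K\,e^{-(|z|+t\mathbf 1\cdot\xi)^2/2}}{|z|^K\,\tau^{M+3}}\ \mathbb E\,\Phi(t,u,R,Y')\,d\lambda\,dz\,d\xi.$$

Use polar coordinates for $z$, and substitute successively
$$d\lambda=|z|\,dt,\qquad d|z|=\tau M^{-1/2}dR,\qquad d\xi=\tau^{K+2}M^{-K/2}du.$$
All powers of $\tau$ cancel, and a factor $R^{M-K}$ remains. The arithmetic–geometric mean inequality gives
$$\frac{(|z|+t\,\mathbf 1\cdot\xi)^2}2=\frac{\tau^2(R+t\,\mathbf 1\cdot u)^2}{2M}\ge R+t\,\mathbf 1\cdot u-\frac M{2\tau^2}=R+t\,\mathbf 1\cdot u+\frac{|u|^2-M}2.$$
Hence the numerator in the integral is at most $e^{M/2}e^{-R}\prod_i\varphi(t+u_i)$. After normalizing $R^{M-K}e^{-R}$ to a Gamma density, the constant in front is
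$$\frac{2\,(M-K)\,(M-1)!\,e^{M/2}}{2^{M/2}\,\Gamma(M/2)\,M^{(M+1)/2}}.$$
This is $O(\sqrt M)$ by Stirling's formula. ∎

### 2. Proof of Proposition 2

The lemma integrates over $\lambda$. To cover every $\lambda$, we first show that a failure at one value persists on a short interval.

W.h.p., each of $y,a_1,\dots,a_N$ has norm at most $M$ and lies at distance at least 1 from the span of any $K$ of the others. This follows from a union bound, because $\mathbb P(\chi^2_{M-K}\le1)$ decays faster than any exponential. On this event $|z|\ge1$. Also, every row of $B^+=(B^{\rm T}B)^{-1}B^{\rm T}$ has norm at most 1, since its norm is the inverse distance from one column of $B$ to the span of the rest.

Fix $\eta>0$. Suppose that, on this event, some $\lambda_0$ gives support size $K$ and a distortion more than $2\eta$ away from its value in (2). Keep the corresponding $B$, and let $\lambda$ range over $[\lambda_0,\lambda_0+M^{-4}]$ in (B1). Since $dz/d\lambda=(B^+)^{\rm T}\mathbf 1$ and $\xi=B^+(y-z)$, the vector $z$ and each $\xi_i$ move by at most $M^{-3}$.

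At $\lambda_0$ we have $|z|\le|y|\le M$, by comparing the objective with its value at zero. Throughout the interval, then, $J\le4M^2$, $\tau^2\le10M^3$ and $t\le\max_j|a_j|\le M$. With $\omega=M^{-2}$, the following also hold throughout:

1. $u_i\ge-\omega$ for all $i$.
2. $|a_j\cdot z|/|z|\le t+\omega$ for every column outside $B$.
3. One of $|z|^2/2M$ and $|z|^2/2MJ$ is more than $\eta$ away from its value in (2).

Given $(B,y)$, condition 2 has probability $(1-\Psi(t+\omega))^{N-K}$. By (B2), condition 3 is an event $\mathcal B$ determined by $(t,u,R,Y)$. Apply Markov's inequality and the lemma, and sum over the $2^K\binom NK$ choices of columns and signs. The probability of the supposed failure is at most
$$M^{O(1)}\int_0^M\binom NK\Psi(t-\omega)^K\big(1-\Psi(t+\omega)\big)^{N-K}\ \mathbb P_t(\mathcal B)\,dt.\tag{B3}$$
Under $\mathbb P_t$, the variables $t+u_i$ are independent standard normals conditioned to exceed $t-\omega$. The variables $R$ and $Y$ are independent of them and of each other, with the laws in the lemma.

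We have $1\le\Psi(t-\omega)+1-\Psi(t+\omega)\le1+2\omega$, and $(1+2\omega)^N\to1$. The factor before $\mathbb P_t(\mathcal B)$ is thus at most twice the probability of $K$ successes in $N$ trials with success probability $\Psi(t)+O(\omega)$. Since $K/N\to\Psi(t_*)$, this factor is exponentially small, uniformly for $t$ outside any fixed neighborhood of $t_*$.

For $t$ in a sufficiently small neighborhood of $t_*$, use (1) and the Chernoff bound. Except with uniformly exponentially small probability,
$$\left(\frac RM,\ \frac YM,\ \frac{|u|^2}M,\ \frac{t\,\mathbf 1\cdot u}M\right)$$
lies within any prescribed distance of $(1-r,\ 1-r,\ q,\ r-q)$. At these values and $t=t_*$, formula (B2) gives, in the limit $K/M\to r$,
$$\frac{|z|^2}M=\frac{(1-r)^2}{1-q},\qquad J=\frac{(1-q)(1-r+rt_*^2)+(r-q)^2}{(1-q)(1-r)}.$$
These are the values corresponding to (2). By continuity, $\mathbb P_t(\mathcal B)$ is exponentially small in that neighborhood. Hence (B3) tends to zero, which proves Proposition 2. ∎
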